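\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Stable Matchings One Agent at a Time:\\
A Short Proof of the Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that pairs customers with providers has to set prices before it
knows what the matches are worth. Jagadeesan, Wei, Wang, Jordan, and
Steinhardt showed that an optimistic platform with $N$ agents, at most $n$ of
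them present at once, accumulates instability $O(N\sqrt{nT\log(NT)})$ in $T$
rounds. They also proved a nearly matching lower bound and better rates for
typed and linear preferences. We give short, self-contained proofs. The upper
bounds, for the original algorithms, rest on one inequality that charges each
agent for the errors in that agent's own estimates, optimistic or not. The
lower bound is a direct computation; it loses no logarithmic factor and also
covers $n<N$. The original typed and linear statements each need a small
correction, and we prove that these corrections are necessary.
\end{abstract}

\section{Introduction}

An online marketplace finds out what its users want by matching them and
observing the results. Until it has found out, some of its matches and prices
will be wrong, and some users could do better by dealing among themselves.
Jagadeesan, Wei, Wang, Jordan, and Steinhardt~\cite{JWWJS} measure this
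temptation by \emph{Subset Instability}, the most that any coalition could
gain by leaving. Their main result bounds its total over $T$ rounds for a
platform that treats upper confidence bounds as true utilities
(Table~\ref{tab}). Prices link every agent to every other, so one might expect
a single bad estimate to disturb the whole market.
\emph{How much of this interaction does a regret analysis need to track?}

We show that it needs to track none. Specifically, (i)~we bound instability by
a sum of single-agent terms; (ii)~we derive all three upper bounds from this
inequality; and (iii)~we prove the lower bound without a reduction. We import
only two results: the existence of stable outcomes, which the algorithms need
in order to be defined, and Pinsker's inequality.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
& Expected regret proved here & Counterpart in \cite{JWWJS}\\
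\midrule
Unstructured & $O(N\sqrt{nT\log(NT)})$ & Theorems 1.2, 5.1\\[2pt]
Unstructured, lower bound & $\Omega(N\sqrt{nT})$ & Theorem 1.2, Lemma 5.5\\[2pt]
Typed & $O(|\C|\sqrt{nT\log(NT)}+n|\C|^2)$ & Theorems 1.3, 5.2\\[2pt]
Separable linear & $O(d\sqrt{NnT}\log T)$ & Theorems 1.4, 5.3\\
\bottomrule
\end{tabular}
\caption{Bounds for $N$ agents and at most $n$ arrivals per round. Here $\C$
is the set of types and $d$ is the dimension of the contexts.}
\label{tab}
\end{table}

\paragraph{Simplifying the upper bounds.}
The market enters the proofs only through the following fact.

\begin{lemma}[Informal; see Lemma~\ref{lem:main}]
Take an outcome that is stable for some estimates of the utilities. Charge
each agent the estimation error at their own partner, minus their smallest
signed error at any option. The instability is at most the total charge.
\end{lemma}

The proof adds up the inequalities that define stability. The original
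analysis uses three facts at this point: stable outcomes have zero
instability; valid confidence sets bound instability by their widths; and
instability is Lipschitz, which covers the event that some confidence set
fails. Our lemma assumes nothing about the estimates, so it replaces all
three. It also shows that a wrong confidence set costs at most $4$ per affected
agent per round. We therefore never need an event on which the whole market is
well estimated at all times.

Two elementary computations remain. The first handles unstructured and typed
preferences together, in place of two arguments that sort all the confidence
widths. The second handles linear preferences by a Gaussian integral and a
determinant. It replaces the imported confidence theorem and eluder dimension
bound of~\cite{RV}, as well as the two counting lemmas built on them.

\paragraph{Simplifying the lower bound.}
The original proof enlarges one side of the market by a logarithmic factor, so
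that with high probability no customers compete. It then simulates the market
inside a bandit algorithm and quotes the multi-armed bandit lower bound. We
give each customer one random favorite and simply subtract the expected number
of collisions. This removes the tail estimate, the simulation, the quoted
theorem, and the logarithmic loss.

\paragraph{Strength of the statements.}
The unstructured upper bound is proved exactly as stated in~\cite{JWWJS}, and
the lower bound is strengthened. The other two formal statements there are
slightly too strong. The typed bound omits an additive term, which matters
only if $T\log(NT)<n|\C|^2$. The linear bound is correct in its
$\widetilde O$ form (Theorem~1.4), but Theorem~5.3 has $\sqrt{\log(NT)}$ where
its proof yields $\log(NT)$. Proposition~\ref{prop:necessary} gives
counterexamples to the two printed statements. On these examples our
corrections are tight.

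\subsection{Related work}

The model, the algorithms, and the idea of bounding instability by confidence
widths are due to~\cite{JWWJS}. For optimistic estimates, our main lemma is
essentially their Lemma~5.4. Their Appendices~E and~F, which subsidize each
agent according to the uncertainty in that agent's utility, are the closest
precursors of our argument. Adding up stability constraints is the weak
duality step of Shapley and Shubik~\cite{SS}.

The later analyses we know of also work on an event where all confidence sets
are valid. Min et al.~\cite{Min} combine the lemma of~\cite{JWWJS} with ridge
regression and elliptical bonuses in Markov matching markets. Athanasopoulos
and Dimitrakakis~\cite{AD} carry the subsidy argument over to matching games.
Erginbas, Phade, and Ramchandran~\cite{EPR} allocate priced items and
\emph{define} instability as a sum of individual users' losses, a viewpoint
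close to ours.

Our probabilistic tools are standard, and we claim no novelty for them. The
count of widths for empirical means is the textbook one~\cite{LS}. The
Gaussian integral is the method of mixtures~\cite{PKL}, and the determinant
argument is the elliptical potential lemma~\cite{DHK}. We use both as
in~\cite{APS}, except that we need no stopping times. The change of measure in
the lower bound comes from Auer et al.~\cite{ACFS}, and running many such
problems in parallel is usual in combinatorial bandits~\cite{ABL,CHK}. Our
counterexamples adapt two known phenomena: the additive cost of simultaneous
observations~\cite{Tak}, and the tightness of the elliptical potential on
geometrically growing contexts~\cite{LWZ}.

\section{Preliminaries}

There are $N$ agents, each a customer or a provider. A \emph{utility function}
gives the value $u(a,b)\in[-1,1]$ to agent $a$ of being matched with $b$. It is
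zero when $a$ and $b$ are on the same side, and in particular $u(a,a)=0$.

A \emph{matching} on a set $\A$ of agents is an involution $\mu$ of $\A$ that
pairs customers with providers and fixes the unmatched agents. An
\emph{outcome} $(\mu,\tau)$ also specifies a payment $\tau_a$ to each agent,
with $\tau_a+\tau_{\mu(a)}=0$.

\begin{definition}
An outcome on $\A$ is \emph{stable} for a utility function $v$ if the payoffs
$p_a=v(a,\mu(a))+\tau_a$ satisfy
\begin{equation}\label{eq:stable}
p_a+p_b\ \ge\ v(a,b)+v(b,a)\qquad\text{for all }a,b\in\A.
\end{equation}
\end{definition}

The case $a=b$ is individual rationality, and it implies the other same-side
cases. The remaining cases rule out blocking pairs. A stable outcome exists
for every $\A$ and $v$~\cite{SS}.

\section{Learning Problem and Feedback Model}

Throughout, $2\le n\le N$ and $T\ge2$. In round $t\le T$, a set $\A_t$ of at
most $n$ agents arrives; it may depend on the past. The platform chooses an
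outcome $(\mu_t,\tau_t)$ on $\A_t$. Each matched agent $a$ then \emph{reports}
$y_{a,t}=u(a,\mu_t(a))+\xi_{a,t}$. The noise terms are independent and satisfy
$\E e^{\lambda\xi_{a,t}}\le e^{\lambda^2/2}$ for all real $\lambda$.

Conditioning on one round at a time gives
\begin{equation}\label{eq:mgf}
\E\exp\Bigl(\sum_{a,t}\bigl(\lambda_{a,t}\xi_{a,t}
-\tfrac12\lambda_{a,t}^2\bigr)\Bigr)\le1
\end{equation}
whenever each $\lambda_{a,t}$ is bounded and is determined before the noise of
round $t$ is drawn. The upper bounds use nothing else about the noise.

\subsection{Preference structure}

The three classes describe $u(a,b)$ for $a$ and $b$ on opposite sides.

\paragraph{Unstructured preferences.}
The values are arbitrary in $[-1,1]$.

\paragraph{Typed preferences.}
Each agent has a known type $c_a$ in a finite set $\C$, and
$u(a,b)=f(c_a,c_b)$ for an unknown $f$.

\paragraph{Separable linear preferences.}
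Each agent has a known context $c_a$ and an unknown vector $\phi_a$, both in
the Euclidean unit ball of $\R^d$, and $u(a,b)=\ip{\phi_a}{c_b}$.

\section{Measuring Instability}

\begin{definition}[\cite{JWWJS}]
The \emph{Subset Instability} of an outcome on $\A$ is
\[
I(\mu,\tau)=\max_{S,\nu}\ \sum_{a\in S}
\bigl(u(a,\nu(a))-u(a,\mu(a))-\tau_a\bigr),
\]
where $S$ ranges over subsets of $\A$ and $\nu$ over matchings on $S$.
\end{definition}

Taking $S=\emptyset$ shows that $I\ge0$. Taking $S=\A$ cancels the payments,
so $I$ is at least the \emph{utility difference}: the largest total utility of
a matching on $\A$, minus the total utility of $\mu$.

\section{Regret Bounds}\label{sec:regret}

The regret is $R_T=\sum_{t\le T}I(\mu_t,\tau_t)$. The following bounds hold for
the algorithms of~\cite{JWWJS}, which are recalled below.

\begin{theorem}\label{thm:unstructured}
For unstructured preferences, \textup{\textsc{MatchUCB}} has
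$\E R_T=O\bigl(N\sqrt{nT\log(NT)}\bigr)$.
\end{theorem}

\begin{theorem}\label{thm:typed}
For typed preferences, \textup{\textsc{MatchTypedUCB}} has
\[
\E R_T=O\bigl(|\C|\sqrt{nT\log(NT)}+n\min\{|\C|^2,T\}\bigr).
\]
\end{theorem}

\noindent The first term dominates once $T\log(NT)\ge n|\C|^2$.

\begin{theorem}\label{thm:linear}
For separable linear preferences, \textup{\textsc{MatchLinUCB}} has
$\E R_T=O\bigl(d\sqrt{NnT}\log T\bigr)$.
\end{theorem}

\subsection{Algorithm}

In round $t$, each algorithm builds a utility function $v_t$ from the earlier
reports and plays an outcome on $\A_t$ that is stable for $v_t$. Our proofs
allow any such outcome, so they never refer to the linear programs that
compute one.

\subsection{Main lemma}

\begin{lemma}\label{lem:main}
Let $(\mu,\tau)$ be stable on $\A$ for an arbitrary utility function $v$, and
put $e=v-u$. Then
\[
I(\mu,\tau)\le\sum_{a\in\A}r_a,
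\qquad\text{where}\quad
r_a=e(a,\mu(a))-\min_{b\in\A}e(a,b).
\]
\end{lemma}

\begin{proof}
For any matching $\nu$ on $S\subseteq\A$, the definition of $r_a$ gives
\[
\sum_{a\in S}\bigl(u(a,\nu(a))-u(a,\mu(a))-\tau_a\bigr)
\le\sum_{a\in S}\bigl(v(a,\nu(a))-p_a\bigr)+\sum_{a\in S}r_a.
\]
Adding \eqref{eq:stable} with $b=\nu(a)$ over $a\in S$ shows that the first sum
on the right is at most $0$. Finally, $r_a\ge0$ for all $a\in\A$.
\end{proof}

To use the lemma, choose \emph{widths} $w_t(a,b)\ge0$, equal to zero for agents
on the same side. Call $a$ \emph{misjudged} in round $t$ unless
\[
0\le v_t(a,b)-u(a,b)\le w_t(a,b)\qquad\text{for all }b.
\]
An agent who is not misjudged has $r_a\le w_t(a,\mu_t(a))$. Every agent has
$r_a\le4$, because $|e|\le2$. So if each agent is misjudged in each round with
probability at most $\delta$, then
\begin{equation}\label{eq:master}
\E R_T\le\min\{\E W+4NT\delta,\ 4nT\},
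\qquad\text{where}\quad
W=\sum_{t\le T}\sum_{a\in\A_t}w_t(a,\mu_t(a)).
\end{equation}

\subsection{Instantiations}

We now specify $v_t(a,b)$ for agents on opposite sides.

\paragraph{Unstructured and typed preferences.}
A report by $a$ about $b$ belongs to the \emph{cell} $(a,b)$ in
\textsc{MatchUCB}, and to the cell $(c_a,c_b)$ in \textsc{MatchTypedUCB}. Let
$\rho=8\sqrt{\log(NT)}$. If the cell holds $k\ge1$ reports at the start of
round $t$, then $v_t(a,b)$ is their mean plus $\rho/\sqrt k$, clipped to
$[-1,1]$. If it holds none, then $v_t(a,b)=1$. (This is the top of the
confidence interval in~\cite{JWWJS} whenever that interval is nonempty.)
Appendix~\ref{app:cells} bounds $\delta$ and $W$ for both algorithms at once.

\paragraph{Separable linear preferences.}
Write $\|x\|_M^2=x^\top Mx$. \textsc{MatchLinUCB} sets $v_t(a,b)=1$ until $a$
has made a report. After that, let $G=\sum xx^\top$, summed over the contexts
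$x$ of $a$'s partners in earlier rounds. Let $\hat\phi$ be a least squares fit
to $a$'s reports within the unit ball, and set
\[
v_t(a,b)=\max\bigl\{\ip{\psi}{c_b}:\ \|\psi\|\le1,\
\|\psi-\hat\phi\|_G^2\le\beta\bigr\}.
\]
Here $\beta=\Theta(d\log T)$, with a constant large enough that
$\beta\ge4+3d\log T$.\footnote{In~\cite{JWWJS} the constant is unspecified and
$\beta$ has a lower-order term that varies with the round. We use only upper
and lower bounds on $\beta$, so such a term changes nothing.}
Appendix~\ref{app:linear} bounds $\delta$ and $W$.

\subsection{Matching lower bound}

\begin{theorem}\label{thm:lower}
Let $5\le n\le N$ and $T\ge N^2/n$. Every algorithm has
$\E R_T=\Omega(N\sqrt{nT})$ on some unstructured instance with standard
Gaussian noise.
\end{theorem}

For $n=N$ this is $\Omega(N^{3/2}\sqrt T)$, which is Lemma~5.5
of~\cite{JWWJS} without its logarithmic loss. A condition $T=\Omega(N^2/n)$ is
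unavoidable, since regret at most $4nT$ is always achievable. The proof is in
Appendix~\ref{app:lower}.

\section{Extensions}

\subsection{The two corrections are necessary}\label{sec:necessary}

\begin{proposition}\label{prop:necessary}
\textup{(a)} Let $n$ and $|\C|$ be even, and let $N=n|\C|/2$. Every algorithm
has $\E R_T\ge\frac n4\min\{|\C|^2/4,\,T\}$ on some typed instance.

\textup{(b)} There are linear instances with $d=1$, $n=3$, $T\to\infty$, and
$N=\Theta(\log T)$ on which \textup{\textsc{MatchLinUCB}} has
$R_T=\Omega(\sqrt{NT}\log T)$, whichever stable outcomes it selects.
\end{proposition}

With $|\C|$ and $T$ fixed and $n\to\infty$, part~(a) rules out the bound
$O(|\C|\sqrt{nT\log(NT)})$. Part~(b) rules out $O(d\sqrt{NnT\log(NT)})$ for
\textsc{MatchLinUCB}. The proof, on which nothing else depends, is in
Appendix~\ref{app:necessary}.

\subsection{Markets without transfers}

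Without transfers, \cite{JWWJS} define the instability of $\mu$ as the least
total of subsidies $s_a\ge0$ meeting two conditions. Every payoff
$u(a,\mu(a))+s_a$ must be nonnegative, and no two agents may both value each
other strictly above their payoffs. The charges of Lemma~\ref{lem:main} satisfy
\[
u(a,b)-u(a,\mu(a))-r_a\le v(a,b)-v(a,\mu(a))\qquad\text{for all }a,b\in\A.
\]
Hence they are valid subsidies whenever $\mu$ is individually rational and
stable for $v$ in the sense of Gale and Shapley~\cite{GS}. So
\eqref{eq:master} and all three upper bounds hold for a platform that plays
such a matching for $v_t$. This recovers the expected regret bound of
\cite[Theorem~6.6]{JWWJS}.

\section{How much should dimension cost?}

Theorems~\ref{thm:unstructured} and~\ref{thm:lower} determine the unstructured
rate up to a factor $\sqrt{\log(NT)}$. The linear rate is less clear. When $d$
is much larger than $\sqrt N$, Theorem~\ref{thm:unstructured} gives a better
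bound than Theorem~\ref{thm:linear} by ignoring the contexts. Since there are
only $N$ contexts, can a platform achieve regret $\widetilde O(\sqrt{dNnT})$?
Our arguments do not settle this.

\appendix

\section{Proofs for Section~\ref{sec:regret}}

\subsection{Proof of Theorems~\ref{thm:unstructured} and~\ref{thm:typed}}
\label{app:cells}

For a pair whose cell holds $k$ reports, take
$w_t(a,b)=\min\{2,\,2\rho/\sqrt k\}$, read as $2$ when $k=0$. Let $Q\le N^2$ be
the number of cells, and suppose a cell receives at most $m$ reports per round.

\paragraph{Step 1: Bounding $\delta$.}
Order the reports by round and then by agent. Fix a cell and $1\le k\le nT$.
Let $Y$ be the total noise in the cell's first $k$ reports, or in all of them
if there are fewer. Apply \eqref{eq:mgf} with $\lambda=\pm\rho/\sqrt k$ on
these reports and $\lambda=0$ elsewhere. This gives
$\E e^{\pm\rho Y/\sqrt k}\le e^{\rho^2/2}$, so by Markov's inequality
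\[
\Pr\bigl(|Y|>\rho\sqrt k\bigr)\le2e^{-\rho^2/2}=2(NT)^{-32}.
\]
An agent can be misjudged only if one of these $QnT\le N^3T$ events occurs.
So we may take $\delta=1/(NT)$.

\paragraph{Step 2: Bounding $W$.}
The $j$th report in a cell is made in a round that began with at least $j-m$
reports there. A cell that ends with $M$ reports thus contributes at most
$2m+\sum_{i\le M}2\rho/\sqrt i\le2m+4\rho\sqrt M$ to $W$. There are at most
$nT$ reports in all, so Cauchy--Schwarz and \eqref{eq:master} give
\[
\E R_T\le4\rho\sqrt{QnT}+\min\{2mQ+4,\ 4nT\}.
\]
For unstructured preferences $m=1$, and the last term is at most
$4\min\{N^2,nT\}\le4N\sqrt{nT}$. For typed preferences take $m=n$ and use
$Q\le|\C|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

For agent $a$ at the start of round $t$, put $V=\mathrm{Id}+G$. Take
$w_t(a,b)=2$ if $a$ has not yet reported, and
$w_t(a,b)=\sqrt{5\beta}\,\|c_b\|_{V^{-1}}$ otherwise.

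\paragraph{Step 1: Bounding $\delta$.}
Fix $a$ and $t$. Let $Z=\sum\xi x$, summed over $a$'s earlier reports, where
$\xi$ is the noise and $x$ is the partner's context. By \eqref{eq:mgf},
$\E\exp(\ip gZ-\frac12\|g\|_G^2)\le1$ for each $g\in\R^d$. Averaging over a
standard Gaussian $g$ gives
\[
\E\Bigl[(\det V)^{-1/2}\exp\bigl(\tfrac12\|Z\|_{V^{-1}}^2\bigr)\Bigr]\le1.
\]
Since $\det V\le T^d$, Markov's inequality shows that
$\|Z\|_{V^{-1}}^2\le3d\log T$ except with probability $T^{-d}$.

We check that $a$ is not misjudged when this inequality holds. That is clear
if $a$ has not yet reported. Otherwise put $\Delta=\hat\phi-\phi_a$. The
squared loss at $\phi_a+s\Delta$ is $s^2\|\Delta\|_G^2-2s\ip\Delta Z$ plus a
constant. On $[0,1]$ it is smallest at $s=1$, so
$\|\Delta\|_G^2\le\ip\Delta Z$. As $\|\Delta\|\le2$,
\[
\|\Delta\|_G^2\le2\ip\Delta Z-\|\Delta\|_V^2+4
\le\|Z\|_{V^{-1}}^2+4\le\beta.
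\]
Thus $\phi_a$ is feasible in the maximum defining $v_t(a,b)$, and every
feasible $\psi$ has $\|\psi-\phi_a\|_V^2\le4\beta+4\le5\beta$. By
Cauchy--Schwarz, $0\le v_t(a,b)-u(a,b)\le w_t(a,b)$. So we may take
$\delta=1/T$.

\paragraph{Step 2: Bounding $W$.}
For a report about a partner with context $x$, let $z=\|x\|_{V^{-1}}\le1$. The
report multiplies the reporting agent's $\det V$ by $1+z^2\ge2^{z^2}$. This
determinant starts at $1$ and never exceeds $(1+T)^d$. Hence each agent's
values of $z^2$ sum to at most $d\log_2(1+T)$. First reports contribute at most
$2N$ to $W$. Applying Cauchy--Schwarz to the at most $nT$ other reports, and
then \eqref{eq:master}, gives
\[
\E R_T\le\sqrt{5\beta\cdot nT\cdot Nd\log_2(1+T)}+\min\{6N,\ 4nT\}.
\]
The last term is at most $5\sqrt{NnT}$, and $\beta=O(d\log T)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use Pinsker's inequality (see~\cite[Chapter~14]{LS}) in the following form:
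if $0\le H\le h$, then $\E_PH\le\E_{P'}H+h\sqrt{\KL(P'\|P)/2}$.

\paragraph{Step 1: Planting favorites.}
Let $k$ customers and $4k$ providers be present for $h\ge k$ rounds, and put
$\varepsilon=\sqrt{k/h}\le1$. Give each customer $i$ an independent, uniformly
random favorite provider $\sigma_i$. Set $u(i,\sigma_i)=\varepsilon$ and all
other utilities to $0$. The best matching is worth $\varepsilon$ times the
number of distinct favorites. The expectation of this number is at least
$k-\binom k2/(4k)\ge7k/8$.

\paragraph{Step 2: Favorites are often missed.}
Let $H_i$ count the rounds in which $i$ is matched to $\sigma_i$. Let $P$ be
the joint law of the favorites and the history. Let $P'$ be the same law when
$i$'s reports are replaced by pure noise. Under $P'$ the history is independent
of $\sigma_i$, so $\E_{P'}H_i\le h/(4k)$. The Gaussian likelihood ratio gives
\[
\KL(P'\|P)
=\E_{P'}\sum_{t:\,\mu_t(i)=\sigma_i}
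\Bigl(\frac{\varepsilon^2}2-\varepsilon y_{i,t}\Bigr)
=\frac{\varepsilon^2}2\,\E_{P'}H_i\le\frac18.
\]
Hence $\E_PH_i\le h/4+h/4$. The platform's matchings have total utility
$\varepsilon\sum_iH_i$. Instability is at least the utility difference, so the
expected regret over these rounds is at least
\[
\varepsilon kh\Bigl(\frac78-\frac12\Bigr)=\frac38\,k^{3/2}\sqrt h.
\]
With $k=\lfloor N/5\rfloor$ and $h=T$, this proves the theorem for $n=N$.

\paragraph{Step 3: Fewer arrivals.}
In general, put $k=\lfloor n/5\rfloor$, $g=\lfloor N/(5k)\rfloor$, and
$h=\lfloor T/g^2\rfloor$. Then $h\ge k$, because $T/g^2\ge25k^2/n$ and
$n\le9k$. Form $g$ groups of $k$ customers and $g$ groups of $4k$ providers.
Let each customer group meet each provider group for $h$ consecutive rounds,
with fresh favorites for each meeting. No customer--provider pair occurs in two
meetings, so this defines a single utility function. The history before a
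meeting is independent of its favorites, so Step~2 applies to each meeting.
Leftover rounds have nonnegative regret. The expected regret is therefore at
least $\frac38g^2k^{3/2}\sqrt h=\Omega(N\sqrt{nT})$, and some fixed choice of
favorites attains at least this average. \qed

\section{Proofs for Section~\ref{sec:necessary}}\label{app:necessary}

\paragraph{Proof of part (a).}
Take $n/2$ agents of each type, with half of the types on each side. In each of
the first $\min\{|\C|^2/4,T\}$ rounds, bring in all agents of a customer type
$c$ and a provider type $c'$ that have not met before. Let $f(c,c')$ be an
independent random sign, and let $f(c',c)=0$. If the platform forms $j$ pairs,
the utility difference is $n/2-j$ or $j$ with equal probability. Each such
round therefore costs at least $n/4$ in expectation. \qed

\paragraph{Proof of part (b).}
Let $K$ be large, $h=8^K$, and $T=K^2h$, so that $\beta=\Theta(K)$. Take
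providers $j=1,\dots,K$ with contexts $c_j=2^{j-K}$, and $2K$ customers with
context $0$. Let all $\phi_a$ and all noise terms be zero. Split the customers
into $K$ couples. Each couple in turn meets providers $1,\dots,K$ in this
order, for $h$ rounds each.

While provider $j$ is present, each customer $a$ in the couple has
$G\le h\sum_{i\le j}c_i^2\le2hc_j^2$, and $\hat\phi=0$ if $a$ has reported.
Put $\gamma=\sqrt{\beta/(2h)}$. For large $K$ we have
$\gamma\le2^{-K}\le c_j$, so $v_t(a,j)\ge\min\{c_j,\gamma\}=\gamma$. The
provider's estimate takes the same value $z\in\{0,1\}$ for both customers.

At least one of the two customers is unmatched and has payoff $0$, so
\eqref{eq:stable} gives $p_j\ge\gamma+z>0$. Thus $j$ is matched and is paid
$p_j-z\ge\gamma$. The paying customer has true utility $0$ and would gain at
least $\gamma$ by leaving alone. Hence
\[
R_T\ge T\gamma=K\sqrt{\beta T/2}=\Omega(\sqrt{NT}\log T),
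\]
since $N=3K$ and $\log T=\Theta(K)$. \qed

\end{document}
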